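\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,mathtools,amssymb}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cg}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}

\title{Linear binomials of colored Gaussian cycles of prime and composite length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a colored Gaussian graphical model, the symmetries of the colored graph force equalities between covariances. Davies and Marigliano conjectured that for a cycle there are no other such equalities. We prove that the conjecture holds for all colorings of the $n$-cycle if and only if $n$ is prime. G\"obel and Misra had established it for $n=3,5,7$ and asserted that it fails for all other lengths; our theorem extends their first statement and corrects the second. For composite $n$, we show that every counterexample has a color class at least as large as the least prime factor of $n$, and that this bound is attained. We also prove that for uniform edge colorings, and for uniform vertex colorings, the conjecture holds exactly when $n$ is prime or $n=4$.
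\end{abstract}

\maketitle

\section{Introduction}

A Gaussian graphical model consists of the centered normal distributions whose concentration matrices have zeros at the non-edges of a given graph. In \cite{HL}, H{\o}jsgaard and Lauritzen refined these models by coloring the vertices and edges and requiring concentrations of equal color to agree. The covariance matrices of a colored model satisfy polynomial equations, which form its vanishing ideal. The simplest of these are the linear binomials, which say that two covariances coincide throughout the model.

In \cite{SU}, Sturmfels and Uhler computed vanishing ideals of colored $4$-cycles. In \cite{DM}, Davies and Marigliano observed that graph symmetries produce linear binomials, and conjectured that all linear binomials of a colored cycle arise in this way. They proved this for the uniform coloring. For general graphs the statement is false \cite[Example 4.1]{DM}. In \cite{BDM}, Biaggi, Draisma and Mi\v{s}inov\'a determined the colored graphs whose entire ideal is binomial; cycles of length at least four are not among them.

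The closest earlier work is that of G\"obel and Misra \cite{GM}. Their main theorem \cite[Theorem 1.1]{GM} states that the conjecture holds for $n=3,5,7$ and fails for $n=4,6$ and all $n\ge 8$. The counterexamples they exhibit have lengths $4,6,8,9$ and $10$. We show that the positive part extends to all primes, so the negative part is incorrect for every prime $n\geq 11$. Our main result settles the conjecture for every length.

\begin{theorem}\label{thm:main}
Let $n\ge3$. If $n$ is prime and $\cg$ is any colored $n$-cycle, then every linear binomial in the vanishing ideal $I_\cg$ is induced by a reflection symmetry of $\cg$. If $n$ is composite, then some colored $n$-cycle without nontrivial symmetries has a linear binomial in its vanishing ideal.
\end{theorem}

This follows from a more precise statement. A linear binomial singles out a reflection of the cycle, and under a parity assumption this reflection can fail to preserve colors only along monochromatic regular polygons. We label the vertices by $\Z_n$ and write $\lambda$ for the coloring.

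\begin{theorem}\label{thm:structure}
Let $n\geq 3$.
\begin{enumerate}
\item Let $\cg$ be a colored $n$-cycle in which some edge color occurs an odd number of times, as is always the case for odd $n$. Every linear binomial in $I_\cg$ can be written as a scalar multiple of $\sigma_{ij}-\sigma_{i+t,j+t}$ in such a way that the reflection $r(s)=i+j+t-s$ has the following property. If $s$ is a vertex or an edge with $\lambda(s)\ne\lambda(r(s))$, then
\[
\lambda(s)=\lambda(s+t)=\lambda(s+2t)=\cdots .
\]
In particular, if $\gcd(t,n)=1$, then $r$ is a symmetry that induces the binomial.
\item If $t\not\equiv0 \pmod n$ and $\gcd(t,n)>1$, then there is a colored $n$-cycle without nontrivial symmetries whose vanishing ideal contains a linear binomial $\sigma_{ij}-\sigma_{i+t,j+t}$. It can be chosen so that some edge color occurs exactly once and no color occurs more than $n/\gcd(t,n)$ times.
\end{enumerate}
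\end{theorem}

The proof of (1) does not require us to decide when two colored paths have the same determinant. We only use the first derivatives of the determinant at the uniform coloring, and these can be computed explicitly.

G\"obel and Misra also state a revised conjecture as a theorem \cite[Theorem 1.2]{GM}, namely that the conjecture holds for odd cycles with a single edge color. It turns out that this restriction rescues no odd composite length.

\begin{theorem}\label{thm:uniform}
Let $n\ge 3$. The conjecture holds for all $n$-cycles with uniform edge coloring if and only if $n$ is prime or $n=4$. The same is true for uniform vertex coloring.
\end{theorem}

Section \ref{sec:prelim} fixes notation and recalls the conjecture. In Section \ref{sec:paths} we study path determinants and prove the positive results. We also give a second proof for prime lengths, which allows chords provided that edges of equal color have equal length. Section \ref{sec:counter} contains the counterexamples, the sharp bound on their color classes, and the proof of Theorem \ref{thm:uniform}. We show there as well that for large even $n$, with one edge color and a fixed palette of at least two vertex colors, almost every cycle that has a linear binomial is a counterexample. Section \ref{sec:discussion} lists the questions that we leave open.

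\section{Preliminaries}\label{sec:prelim}

\textbf{Colored Gaussian graphical models}: Let $\cg$ be a graph on $\Z_n$, $n\geq3$, with a coloring $\lambda$ of its vertices and edges, where no vertex shares a color with an edge. For a color $c$, let $B_c$ be the symmetric $0/1$ matrix that marks the vertices (on the diagonal) or the edges of color $c$. These matrices span a linear space $\mathcal L_\cg$. With one variable $k_c$ for each color, the generic concentration matrix is $K=\sum_c k_cB_c$. The \emph{vanishing ideal} $I_\cg$ is the kernel of the map $\sigma_{ij}\mapsto (K^{-1})_{ij}$ on the real polynomial ring in the variables $\sigma_{ij}=\sigma_{ji}$. Positive definite matrices form a nonempty open subset of $\mathcal L_\cg$, so membership in $I_\cg$ can be tested on their inverses.

\textbf{Cycles and symmetry}: The $n$-cycle has the edges $\{s,s+1\}$, $s\in\Z_n$. We place this edge at $s+\frac12$, so that vertices and edges are both described by \emph{positions} in $\frac12\Z/n\Z$. Rotations $s\mapsto s+t$ and reflections $s\mapsto m-s$, with $t,m\in\Z_n$, act on positions. Those that preserve $\lambda$ are the \emph{symmetries} of the colored cycle. A \emph{uniform edge coloring} has only one edge color, and a \emph{uniform vertex coloring} has only one vertex color.

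\begin{definition}
A \emph{linear binomial} is a form $\alpha\sigma_{ij}-\beta\sigma_{xy}$ with $\alpha\beta\neq0$ and $\{i,j\}\ne\{x,y\}$. It is \emph{induced by a symmetry} if $\alpha=\beta$ and some symmetry maps $\{i,j\}$ onto $\{x,y\}$.
\end{definition}

Binomials induced by symmetries belong to $I_\cg$ \cite[Proposition 2.2]{DM}. The conjecture is the converse.

\begin{conjecture}[{\cite[Conjecture 4.2]{DM}}]\label{conj}
If $\cg$ is a colored cycle, then each linear binomial in $I_\cg$ is induced by a symmetry.
\end{conjecture}

Let $A$ be the adjacency matrix of the $n$-cycle. Its spectral decomposition gives
\begin{equation}\label{eq:resolvent}
R(\xi):=(\xi I-A)^{-1}=\sum_\theta\frac{E_\theta}{\xi-2\cos\theta},
\qquad (E_\theta)_{uv}=\frac{m_\theta}{n}\cos\big(\theta(u-v)\big).
\end{equation}
Here $\theta$ runs over the multiples of $2\pi/n$ in $[0,\pi]$, and $m_\theta\in\{1,2\}$ is the multiplicity of the eigenvalue $2\cos\theta$. This already restricts the shape of a binomial.

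\begin{lemma}\label{lem:shape}
Let $\cg$ be a colored graph on $\Z_n$ with $A\in\mathcal L_\cg$. If the linear binomial $\alpha\sigma_{ij}-\beta\sigma_{xy}$ lies in $I_\cg$, then $\alpha=\beta$ and $y-x\equiv\pm(j-i)\pmod n$.
\end{lemma}

\begin{proof}
Since $\xi I-A\in\mathcal L_\cg$, taking residues in \eqref{eq:resolvent} gives $\alpha(E_\theta)_{ij}=\beta(E_\theta)_{xy}$ for all $\theta$. Take $\theta=0$ and then $\theta=2\pi/n$.
\end{proof}

\textbf{Paths and covariances}: For a colored path $P$, let $D(P)$ be the determinant of its concentration matrix, with $D(\emptyset)=1$. The Leibniz formula gives
\begin{equation}\label{eq:matching}
D(P)=\sum_{M}\ \prod_{e\in M}\big(-k_{\lambda(e)}^2\big)\prod_{v\text{ not covered by }M}k_{\lambda(v)},
\end{equation}
where $M$ runs over the matchings of $P$; see also \cite[Lemma 3.3]{GM}.

Two distinct vertices $i,j$ of a colored cycle are joined by two arcs $X$ and $Y$. Let $b_X=\prod_{e\in X}(-k_{\lambda(e)})$ be the signed product over the edges of $X$, and let $D_X$ be the determinant of the path formed by the interior vertices of $X$. The path formula of Jones and West \cite[Theorem 1]{JW}, specialized to cycles as in \cite[Corollary 3.1]{GM}, reads
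\begin{equation}\label{eq:arcs}
N_{ij}:=\det(K)\,(K^{-1})_{ij}=b_XD_Y+b_YD_X .
\end{equation}
On the diagonal, Cramer's rule gives $N_{ii}=D(\cg\setminus i)$.

\section{Analysis of path determinants and cycles of prime length}\label{sec:paths}

\subsection{What the determinant of a colored path determines}
We first show that $D(P)$ determines the two colors at any given distance from the ends of $P$, up to their order. This is a discrete form of a familiar fact from inverse spectral theory: to first order at the zero potential, the Dirichlet spectrum sees exactly the even part of a potential \cite{PT}. An analogous statement for the substring compositions of a word appears in \cite{ADMOP}.

\begin{lemma}\label{lem:mirror}
Let $P$ and $Q$ be colored paths on the vertices $1,\dots,L-1$ with $D(P)=D(Q)$. Then for every position $s\in\{1,\frac32,2,\dots,L-1\}$,
\[
\{\lambda_P(s),\lambda_P(L-s)\}=\{\lambda_Q(s),\lambda_Q(L-s)\}\quad\text{as multisets}.
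\]
\end{lemma}

\begin{proof}
Fix a color $c$ and let $f$ be its indicator function on the positions of $P$. It suffices to recover $f(s)+f(L-s)$ from $D(P)$.

We evaluate $\partial D(P)/\partial k_c$ at the point where all vertex variables equal $z+z^{-1}$ and all edge variables equal $1$. At this point a path with $h-1$ vertices has determinant $S_h=(z^h-z^{-h})/(z-z^{-1})$, by the three-term recurrence. Writing $[h]=z^h+z^{-h}$, we have
\[
(z-z^{-1})^2S_hS_{h'}=[h+h']-[h-h'].
\]

If $c$ is a vertex color, then by \eqref{eq:matching} the derivative equals $\sum_sf(s)S_sS_{L-s}$, the sum being over the vertices. Multiplying by $(z-z^{-1})^2$ gives
\[
\sum_sf(s)\big([L]-[L-2s]\big).
\]
Since $|L-2s|\le L-2$, the coefficient of $z^{L-2s}$ is $-(f(s)+f(L-s))$.

If $c$ is an edge color, the derivative equals $-2\sum_sf(s)S_{s-1/2}S_{L-s-1/2}$, the sum being over the edges. Multiplying by $(z-z^{-1})^2$ gives
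\[
-2\sum_sf(s)\big([L-1]-[L-2s]\big).
\]
Now $|L-2s|\le L-3$, so the coefficient of $z^{L-2s}$ is $2(f(s)+f(L-s))$.
\end{proof}

To apply the lemma we must separate the two summands in \eqref{eq:arcs}. For odd $n$ this was done in \cite[Proposition 4.8]{GM}. A sign change gives the following more general version.

\begin{proposition}\label{prop:split}
Let $\cg$ be a colored cycle in which some edge color occurs an odd number of times. Suppose that $\sigma_{ij}-\sigma_{xy}\in I_\cg$ with $i\ne j$ and $x\neq y$, and let $X,Y$ be the arcs between $i$ and $j$. Then the arcs between $x$ and $y$ can be named $X',Y'$ so that
\[
b_X=b_{X'},\qquad b_Y=b_{Y'},\qquad D_X=D_{X'},\qquad D_Y=D_{Y'}.
\]
\end{proposition}

\begin{proof}
Let $c$ be an edge color of odd multiplicity. The substitution $k_c\mapsto-k_c$ fixes all path determinants by \eqref{eq:matching}, and it changes the sign of exactly one of $b_X$ and $b_Y$. Hence the two summands in \eqref{eq:arcs} are, in some order, the even and the odd part of $N_{ij}$ in $k_c$. The same holds for $N_{xy}=N_{ij}$. We may therefore name the arcs so that $b_XD_Y=b_{X'}D_{Y'}$ and $b_YD_X=b_{Y'}D_{X'}$.

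The polynomial $b_XD_Y$ has a unique term of highest degree in the vertex variables, and this term is $b_X$ times a product of vertex variables. Thus $b_X=b_{X'}$, and so $D_Y=D_{Y'}$. The second equation is treated in the same way.
\end{proof}

\subsection{From linear binomials to reflections}
We can now prove the positive results.

\begin{proof}[Proof of Theorem \ref{thm:structure}(1)]
By Lemma \ref{lem:shape}, the binomial is a multiple of $\sigma_{ij}-\sigma_{xy}$, and $i=j$ if and only if $x=y$. We claim that there is a $t$ with $\{x,y\}=\{i+t,j+t\}$ such that the indicator function $f$ of every color satisfies
\begin{equation}\label{eq:key}
f(s)+f(i+j-s)=f(s+t)+f(i+j+t-s)\qquad\text{for all positions }s.
\end{equation}
Note that \eqref{eq:key} is the same equation at $s$ and at $i+j-s$.

\textbf{Case I: $i\ne j$.} Take $X,Y,X',Y'$ as in Proposition \ref{prop:split}. As $b_X=b_{X'}$, the arcs $X$ and $X'$ have the same length. Hence $X'=X+t$ and $Y'=Y+t$ for some $t$. The map $s\mapsto i+j-s$ reverses each of $X$ and $Y$. So Lemma \ref{lem:mirror}, applied to $D_X=D_{X'}$ and $D_Y=D_{Y'}$, gives \eqref{eq:key} at all positions of the two interior paths.

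The edges of $X$ not yet covered are its first and last edge. They may coincide, and they give the same instance of \eqref{eq:key}. Since $b_X=b_{X'}$, the two sides of \eqref{eq:key} have the same sum over the edges of $X$, so this instance holds too. The same argument applies to $Y$. Finally, the two sides have the same sum over all vertices of the cycle, which gives \eqref{eq:key} at $i$ and $j$.

\textbf{Case II: $i=j$.} Put $t=x-i$. Since $D(\cg\setminus i)=D(\cg\setminus x)$, Lemma \ref{lem:mirror} gives \eqref{eq:key} everywhere except at $i$ and at the two edges containing $i$. Summing over all vertices, and then over all edges, supplies the two missing instances. This proves the claim.

Now let $p(s)=f(s)-f(r(s))$. As $r(s+t)=i+j-s$, equation \eqref{eq:key} says that
\[
p(s)=p(s+t).
\]
Suppose that $\lambda(s)\neq\lambda(r(s))$, and take for $f$ the indicator function of the color $\lambda(s)$. Then $p(s+ht)=p(s)=1$ for every integer $h$. This forces $f(s+ht)=1$, that is, $\lambda(s+ht)=\lambda(s)$.

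If $\gcd(t,n)=1$, then $r(s)$ is itself of the form $s+ht$, so no such $s$ exists. Thus $r$ is a symmetry. It maps $i$ to $j+t$ and $j$ to $i+t$, so it induces the binomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for prime $n$]
As $n$ is odd, Theorem \ref{thm:structure}(1) applies. The two index pairs of a linear binomial differ, so $t\not\equiv0\pmod n$, and hence $\gcd(t,n)=1$.
\end{proof}

\subsection{A second proof, allowing chords}
The prime case can also be proved without path determinants, and this argument applies to more graphs. The \emph{length} of an edge $\{u,v\}$ is the distance between $u$ and $v$ along the $n$-cycle.

\begin{theorem}\label{thm:chords}
Let $n\geq3$ be prime. Let $\cg$ be a colored graph on $\Z_n$ that contains the $n$-cycle and in which edges of equal color have equal length. Then every linear binomial in $I_\cg$ is induced by a reflection of $\Z_n$ that preserves $\cg$ and its coloring.
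\end{theorem}

\begin{proof}
The cycle is a union of color classes, so $A\in\mathcal L_\cg$. By Lemma \ref{lem:shape}, the binomial is a multiple of $\sigma_{ij}-\sigma_{i+t,j+t}$ with $t\not\equiv0$. Fix a color $c$ and write $B=B_c$. The binomial vanishes on $(\xi I-A+\varepsilon B)^{-1}$. Differentiating at $\varepsilon=0$ shows that it vanishes on $R(\xi)BR(\xi)$. The coefficient of the double pole at $\xi=2\cos\theta$ then gives
\[
(E_\theta BE_\theta)_{ij}=(E_\theta BE_\theta)_{i+t,j+t}.
\]
By \eqref{eq:resolvent},
\[
(E_\theta BE_\theta)_{ij}=\frac{m_\theta^2}{2n^2}\sum_{u,v}B_{uv}\Big(\cos\big(\theta(u+v-i-j)\big)+\cos\big(\theta(u-v-i+j)\big)\Big),
\]
and the second cosine is unchanged when $i$ and $j$ are both shifted by $t$. Put $\varphi(h)=\sum_{u+v=h}B_{uv}$ for $h\in\Z_n$. We obtain
\[
\sum_h\varphi(i+j+h)\cos(\theta h)=\sum_h\varphi(i+j+2t+h)\cos(\theta h)\qquad\text{for all }\theta\in\tfrac{2\pi}{n}\Z.
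\]
The cosine coefficients of a function on $\Z_n$ determine its even part, so
\[
\varphi(i+j+h)+\varphi(i+j-h)=\varphi(i+j+2t+h)+\varphi(i+j+2t-h).
\]
With $m=i+j+t$, this says that $h\mapsto\varphi(h)-\varphi(2m-h)$ has period $2t$. This function has sum zero and $2t$ generates $\Z_n$, so it vanishes.

Since $n$ is odd, a vertex $u=v$, or an edge $\{u,v\}$ of prescribed length, is determined by $u+v$. The reflection $s\mapsto m-s$ preserves lengths and replaces $u+v$ by $2m-(u+v)$. Hence it preserves the color class of $c$. It does not depend on $c$, and it maps $\{i,j\}$ to $\{i+t,j+t\}$.
\end{proof}

\section{Counterexamples of composite length and restricted colorings}\label{sec:counter}

Our first two constructions use Schur complements. If $K$ is positive definite and $T$ is a set of vertices with complement $T^c$, then
\begin{equation}\label{eq:schur}
(K^{-1})_{TT}=M^{-1},\qquad M=K_{TT}-K_{TT^c}(K_{T^cT^c})^{-1}K_{T^cT}.
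\end{equation}
The matrix $M$ may have a symmetry that $K$ lacks. This is the idea of latent symmetry, introduced by Smith and Webb \cite{SW} and related to cospectral vertices in \cite{KSSW}.

\subsection{Copies of a path joined by edges}
The next proposition generalizes the $4$-cycle and the $9$-cycles of \cite[Section 4]{GM}.

\begin{proposition}\label{prop:links}
Let $n=gl$ with $g,l\ge2$, and call the edges at positions congruent to $-\frac12$ modulo $g$ \emph{links}. Let $r(s)=m-s$ with $m\equiv-1\pmod g$. Let $\cg$ be a colored $n$-cycle with $\lambda(r(s))=\lambda(s)$ for every link $s$, and $\lambda(s+g)=\lambda(s)$ for every other position $s$. Then
\[
\sigma_{uv}-\sigma_{r(u)r(v)}\in I_\cg\qquad\text{whenever } u\equiv0\text{ and } v\equiv-1 \pmod g.
\]
\end{proposition}

\begin{proof}
Removing the links leaves $l$ identically colored paths, which we call blocks. Their first vertices are congruent to $0$ and their last vertices to $-1$ modulo $g$. Let $T$ consist of all first and last vertices, let $K\in\mathcal L_\cg$ be positive definite, and define $M$ by \eqref{eq:schur}.

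As the blocks are identical, $M$ has a common diagonal entry $\alpha>0$ at the first vertices, a common diagonal entry $\alpha'>0$ at the last vertices, and a common entry between the two ends of each block. On the links it agrees with $K$, and its other entries are zero.

Let $\mu=(\alpha'/\alpha)^{1/4}$, and let $H$ be the diagonal matrix with entry $\mu$ at the first vertices and $\mu^{-1}$ at the last vertices. Then $HMH$ has constant diagonal and the same off-diagonal entries as $M$. The reflection $r$ permutes the blocks and preserves the colors of the links. Hence $HMH$ is invariant under $r$, and so is its inverse. For a first vertex $u$ and a last vertex $v$,
\[
\big((HMH)^{-1}\big)_{uv}=(M^{-1})_{uv}=(K^{-1})_{uv}.
\]
The same holds for the first vertex $r(v)$ and the last vertex $r(u)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}(2)]
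Let $g=\gcd(t,n)$ and $l=n/g$, so that $g,l\geq 2$, and let $r(s)=t+g-1-s$. Give each $r$-orbit of links its own color. Give each residue class modulo $g$ of the remaining positions its own color as well. No color occurs more than $l$ times, and Proposition \ref{prop:links} gives the linear binomial
\[
\sigma_{0,g-1}-\sigma_{t,t+g-1}\in I_\cg.
\]

The link at $gh-\frac12$ is fixed by $r$ if $2h\equiv t/g+1\pmod l$. This congruence has a solution, because $t/g$ is odd whenever $l$ is even. So some link has a color that occurs only once. A nontrivial symmetry would fix this link and exchange its endpoints. These have different colors, so there is no such symmetry.
\end{proof}

Taking for $t$ a divisor of $n$ with $1<t<n$ completes the proof of Theorem \ref{thm:main}. We also obtain the exact amount of repetition that a counterexample needs.

\begin{corollary}\label{cor:classes}
Let $q$ be the least prime factor of $n\geq 3$. Conjecture \ref{conj} holds for every colored $n$-cycle in which each color occurs fewer than $q$ times. If $n$ is composite, it fails for some colored $n$-cycle in which each color occurs at most $q$ times.
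\end{corollary}

\begin{proof}
In the first statement, either $n$ is odd, or $q=2$ and each color occurs once. In both cases Theorem \ref{thm:structure}(1) applies. If $r$ were not a symmetry, some color would occur at least $n/\gcd(t,n)\ge q$ times. For the second statement, take $t=n/q$ in Theorem \ref{thm:structure}(2).
\end{proof}

\subsection{Uniform edge and uniform vertex colorings}
With a single edge color, the cycles in Proposition \ref{prop:links} are invariant under rotation by $g$. To avoid this, we join the copies of a path through vertices.

\begin{proposition}\label{prop:vertices}
Let $n=gl$ with $g,l\ge2$, let $T=g\Z_n$, and let $r(s)=m-s$ with $m\in T$. Let $\cg$ be a colored $n$-cycle with $\lambda(r(s))=\lambda(s)$ for $s\in T$, and $\lambda(s+g)=\lambda(s)$ for every position $s\notin T$. Then $\sigma_{uv}-\sigma_{r(u)r(v)}\in I_\cg$ for all $u,v\in T$.
\end{proposition}

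\begin{proof}
In \eqref{eq:schur}, the matrix $K_{TT}$ is diagonal and invariant under $r$. The subtracted matrix is symmetric and invariant under rotation by $g$. It is thus a symmetric circulant matrix on $T$, and so it is invariant under $r$ too. Hence $M$ and $M^{-1}$ are invariant under $r$.
\end{proof}

\begin{example}\label{ex:nine}
Take the $9$-cycle with uniform edge coloring whose vertices $0,\dots,8$ have the colors
\[
d,\ a,\ b,\ c,\ a,\ b,\ c,\ a,\ b.
\]
The only candidate for a nontrivial symmetry is $s\mapsto-s$, and it exchanges $a$ and $b$. Nevertheless $\sigma_{33}-\sigma_{66}\in I_\cg$ by Proposition \ref{prop:vertices}, contrary to \cite[Theorem 1.2]{GM}. Writing a path as its word of vertex colors, the relation says that
\[
D(abcabdab)=D(abdabcab).
\]
For instance, with vertex values $(a,b,c,d)=(2,3,4,5)$ and edge value $1$, both sides equal $1495$.

These two words are neither equal nor reverses of each other. This contradicts \cite[Lemma 4.9]{GM}, on which the proof of \cite[Theorem 1.2]{GM} rests. As the words do not alternate between two colors, they also disprove the classification of paths with equal determinant proposed in \cite[Conjecture 5.3]{GM}. Words of this shape are the interleavings of Acharya et al.\ \cite{ADMOP}, who used them to construct different strings with the same substring compositions. In their problem, too, the answer depends on prime factorization.
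\end{example}

For even lengths there is a construction that needs no periodicity. We write $\overline W$ for the reverse of a word $W$.

\begin{proposition}\label{prop:even}
Let $U$ and $Z$ be nonempty words, and let $m$ be the length of $U$. Let $\cg$ be the cycle with uniform edge coloring whose vertices $1,\dots,n$ are colored by the word $UZ\,\overline U\,\overline Z$. Then $\sigma_{0,m}-\sigma_{1,m+1}\in I_\cg$.
\end{proposition}

\begin{proof}
By homogeneity we may set the edge variable to $-1$, so that \eqref{eq:arcs} becomes $N_{ij}=D_X+D_Y$. For a nonempty word $W$, let $W^-$ and ${}^-W$ be obtained by deleting its last and its first letter, respectively, and put $\delta(W)=D(W^-)-D({}^-W)$. Clearly $\delta(\overline W)=-\delta(W)$. For a letter $a$, the three-term recurrence gives
\[
\delta(aWa)=D(aW)-D(Wa)=\big(k_aD(W)-D({}^-W)\big)-\big(k_aD(W)-D(W^-)\big)=\delta(W).
\]
Thus $V=Z\,\overline U\,\overline Z$ satisfies $\delta(V)=\delta(\overline U)=-\delta(U)$, and
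\[
N_{0,m}-N_{1,m+1}=D(U^-)+D(V^-)-D({}^-U)-D({}^-V)=\delta(U)+\delta(V)=0.\qedhere
\]
\end{proof}

\begin{example}\label{ex:even}
For even $n\ge6$, take $U=ab$ and let $Z=c\cdots c$ have length $n/2-2$. Then $\sigma_{02}-\sigma_{13}\in I_\cg$. The two index pairs carry the colors $\{b,c\}$ and $\{a,c\}$, so no symmetry induces this binomial. Here $t=\pm1$, so the parity assumption in Theorem \ref{thm:structure}(1) cannot be dropped.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Prime lengths are covered by Theorem \ref{thm:main}.

\textbf{Case I: $n\ge6$ is composite and the vertex coloring is uniform.} Choose a divisor $g$ of $n$ with $3\le g<n$. Take the cycle from the proof of Theorem \ref{thm:structure}(2) with $t=g$, and merge all its vertex colors. Proposition \ref{prop:links} still gives a linear binomial. A nontrivial symmetry would reverse a link whose color occurs once, and so exchange the two neighboring edges. Their positions are congruent to $\frac12$ and $-\frac32$ modulo $g$. Since $g\geq3$, their colors differ, so no such symmetry exists.

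\textbf{Case II: $n\ge6$ is composite and the edge coloring is uniform.} For even $n$ use Example \ref{ex:even}. For odd $n$ write $n=gl$ with $g,l\ge3$. Color the vertices by their residues modulo $g$, and then give the vertex $0$ a new color. Proposition \ref{prop:vertices} gives the linear binomial $\sigma_{gg}-\sigma_{-g,-g}\in I_\cg$. A nontrivial symmetry would be $s\mapsto-s$, but $\lambda(1)\ne\lambda(-1)$.

\textbf{Case III: $n=4$.} For a uniform edge coloring, set the edge variable to $-1$ and write $a_s=K_{ss}$. Then
\[
N_{00}=a_1a_2a_3-a_1-a_3,\qquad N_{01}=a_2a_3,\qquad N_{02}=a_1+a_3.
\]
For a uniform vertex coloring, set the vertex variable to $1$ and write $e_s=-K_{s,s+1}$. Then
\[
N_{00}=1-e_1^2-e_2^2,\qquad N_{01}=e_0(1-e_2^2)+e_1e_2e_3,\qquad N_{02}=e_0e_1+e_2e_3.
\]
The other entries are obtained by rotating the indices. By Lemma \ref{lem:shape}, there are five binomials to consider up to relabeling the square. Comparing monomials gives the following necessary conditions, in which braces denote multisets.
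\[
\begin{array}{c|c|c|c}
\text{binomial}&\text{uniform edges}&\text{uniform vertices}&\text{image of }s\\ \hline
\sigma_{00}-\sigma_{11}&a_0=a_1,\ a_2=a_3&e_1=e_3&1-s\\
\sigma_{00}-\sigma_{22}&a_0=a_2&\{e_1,e_2\}=\{e_0,e_3\}&2-s\ \text{ or }\ s+2\\
\sigma_{01}-\sigma_{12}&a_0=a_2&e_0=e_1,\ e_2=e_3&2-s\\
\sigma_{01}-\sigma_{23}&\{a_0,a_1\}=\{a_2,a_3\}&e_0=e_2&3-s\ \text{ or }\ s+2\\
\sigma_{02}-\sigma_{13}&\{a_0,a_2\}=\{a_1,a_3\}&e_0=e_2\ \text{ or }\ e_1=e_3&3-s\ \text{ or }\ 1-s
\end{array}
\]
In each case, one of the maps in the last column is a symmetry that induces the binomial.
\end{proof}

Proposition \ref{prop:even} yields so many cycles that they outnumber the symmetric ones.

\begin{theorem}\label{thm:typical}
Fix $\kappa\ge2$, and regard each map $\Z_n\to\{1,\dots,\kappa\}$ as a colored $n$-cycle with uniform edge coloring. Among the maps whose vanishing ideal contains a linear binomial, the proportion having a nontrivial symmetry is $O(1/n)$ as $n\to\infty$ through even values.
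\end{theorem}

\begin{proof}
Let $n=2N$. A nontrivial rotation or reflection has at most $N+1$ orbits on the vertices, so at most $2n\kappa^{N+1}$ maps have a nontrivial symmetry. It therefore suffices to show that the number of maps with a linear binomial is at least a constant times $N^2\kappa^N$.

For integers $0\le u<N/2$ and $1\le h<N/2$, let $F_{u,h}$ be the set of maps of the form $UZ\,\overline U\,\overline Z$ in which $U$ occupies the vertices $u-h+1,\dots,u+h$. All these maps have a linear binomial by Proposition \ref{prop:even}. They are exactly the maps that are constant on the pairs of the following perfect matching: a vertex $s$ in $U$ or $\overline U$ is paired with $2u+1+N-s$, and any other vertex $s$ with $2u+1-s$. In particular $|F_{u,h}|=\kappa^N$.

In the union of two perfect matchings, every component other than a common pair has at least four vertices. If $u\ne u'$, there is no common pair, since the sums of the pairs differ modulo $N$. Hence $|F_{u,h}\cap F_{u',h'}|\le\kappa^{N/2}$. If $u=u'$, exactly $4|h-h'|$ vertices lie outside the common pairs, so $|F_{u,h}\cap F_{u,h'}|\le\kappa^{N-|h-h'|}$. For large $N$ we obtain
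\[
\sum_{u',h'}|F_{u,h}\cap F_{u',h'}|\le3\kappa^N+N^2\kappa^{N/2}\le4\kappa^N .
\]
There are $\nu\ge\frac N2(\frac N2-1)$ index pairs $(u,h)$. By the Cauchy--Schwarz inequality,
\[
\Big|\bigcup_{u,h} F_{u,h}\Big|\ge\frac{(\nu\kappa^N)^2}{4\nu\kappa^N}=\frac{\nu\kappa^N}{4}.\qedhere
\]
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

For prime $n$, Theorem \ref{thm:main} lists all linear binomials of every colored $n$-cycle. For composite $n$ we have no such list: Theorem \ref{thm:structure}(1) gives a necessary condition under its parity assumption, while Section \ref{sec:counter} gives sufficient conditions. In Propositions \ref{prop:links} and \ref{prop:vertices}, the shift $t$ is divisible by $g$, and the difference of the two indices is congruent to $0$ or $\pm1$ modulo $g$. We do not know whether odd cycles admit other patterns.

\begin{problem}
Let $\cg$ be a colored $n$-cycle with $n$ odd, and suppose that the linear binomial $\sigma_{i,i+d}-\sigma_{i+t,i+t+d}\in I_\cg$ is not induced by a symmetry. Must $\gcd(n,t,d^3-d)$ be larger than $1$?
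\end{problem}

By Lemma \ref{lem:mirror}, two colored paths with the same determinant differ only by exchanging the colors at some pairs of mirror positions. Example \ref{ex:nine} shows that there are more admissible exchanges than those found in \cite{GM}.

\begin{problem}
For a given colored path, determine the sets of mirror pairs whose colors can be exchanged without changing the determinant.
\end{problem}

Finally, linear forms with more than two terms need not come from symmetries even when $n=5$ \cite[Example 2.3]{DM}. Describing the whole linear part of $I_\cg$, as asked in \cite[Question 4.3]{DM}, will therefore require further ideas for prime lengths as well.

\end{document}
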